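# A fully dynamic algorithm for the minimum weight vertex cover problem with ratio below two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We maintain a vertex cover of an arbitrary vertex weighted graph on $n$ vertices under edge insertions and deletions. For every fixed $\varepsilon>0$, a randomized algorithm with amortized update time $O(n^\varepsilon)$ achieves the ratio $2-\Omega_\varepsilon(1/\sqrt{\log n})$ with high probability, against an adaptive adversary. Up to the hidden constant, this is the best ratio published for static polynomial time algorithms. A deterministic version achieves $2-1/(\log n)^{1+o(1)}$ with amortized update time $n^{o(1)}$. The cover is accessed through weight, membership and listing queries. For unweighted graphs it can also be kept as one explicit list.

*Keywords:* Approximation algorithms; Dynamic graph algorithms; Vertex cover

## 1. Introduction

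We show that the known ratios below two for minimum weight vertex cover can essentially be maintained while the graph changes, at an arbitrarily small polynomial cost per change.

Let $V$ be a set of $n$ vertices with fixed non-negative weights $w$. A *vertex cover* is a set of vertices that meets every edge. In the *fully dynamic* problem the edge set is initially empty, and each update inserts or deletes one edge. We write $\hat f$ for the weight of the cover maintained and $f^*$ for the current optimum.

The basic static method is that of Bar-Yehuda and Even [3], in the form given by Gonzalez [11]. A *generalized matching* puts non-negative weights on the edges so that the total at each vertex is at most the weight of that vertex. In a maximal one, the vertices where equality holds form a cover with $\hat f\le 2f^*$. Gonzalez notes that pruning this cover makes the inequality strict. Quantitative gains come from slower algorithms. The ratio $2-\Omega(\log\log n/\log n)$ is obtained in [4,16], and Karakostas [14] obtains $2-\Omega(1/\sqrt{\log n})$ by semidefinite programming. A constant ratio below two is NP-hard under the unique games conjecture [15], and a recent preprint [17] removes that assumption.

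Fast dynamic algorithms have stopped at two. Solomon [19] achieves ratio two in constant amortized time, for unweighted graphs and an oblivious adversary. The ratio $2+\varepsilon$ can be maintained deterministically in polylogarithmic time [7], also with polynomially bounded weights [8]. Periodic recomputation [12] preserves a static ratio on unweighted graphs, but costs $\Omega(n)$ per update on dense ones. For matchings, ratios below two with update time $O(n^\varepsilon)$ are known [5], but a larger matching does not yield a smaller cover.

We obtain the ratio $2-\Omega_\varepsilon(1/\sqrt{\log n})$ with high probability, and $2-\Omega_\varepsilon(1/\log n)$ deterministically, in amortized time $O(n^\varepsilon)$. We know of no earlier dynamic algorithm for general graphs, even unweighted ones, with ratio $2-1/\operatorname{polylog} n$ and update time $o(n)$. With arbitrary weights, our algorithms maintain several covers and a pointer to the lightest.

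The edges are handled in a few levels. Each level covers most of its edges in a constant number of different ways, and passes the rest down. We show that, whatever the optimal cover turns out to be, one of these ways either gains on the factor two or leaves a constant fraction of the optimum unspent for later levels.

Passing on several covers, with a gain that decays geometrically, is an idea from the communication protocols of Derakhshan, Ghasemi and Rajaraman [10]. Those protocols do not bound the running time and do not treat deletions. Levels rebuilt at geometric intervals, and edge caps that limit the effect of deletions, are familiar from dynamic matching [6,9]. Our subroutines use the odd cycle method of [4,16], the distance oracle of [13], and the chaining method of [1,2,18].

## 2. Dynamic algorithm for minimum weight vertex cover

Arithmetic on real numbers takes unit time, as does drawing a normal variable in the randomized version. Vertices of weight zero stay in the cover and their edges are ignored, so we assume $w>0$. We also assume that $n$ is large, and fix an integer $k$ with $1\le k\le\log\log n$.

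### 2.1. Residual weights

A *residual* is a vector $r$ with $0\le r\le w$. Let $S(r)=\{v:r(v)=0\}$. For a set $F\subseteq V$, used only in the analysis, define

$$g(r)=(w-r)(F)-(w-r)(V\setminus F),\qquad \Phi_\lambda(r)=g(r)+\lambda r(F).$$

Both functions are affine in $r$. We have $w(S(r))\le (w-r)(V)=2w(F)-2r(F)-g(r)$, and so

$$w(S(r))\le 2w(F)-\Phi_\lambda(r)\qquad(0\le\lambda\le2).\tag{1}$$

For non-negative edge weights $y$, let $y[v]$ be the total at $v$, and let $|y|$ be the total over all edges. We call $y$ a generalized matching *for* $r$ if $y[v]\le r(v)$ for all $v$. A vertex where equality holds is *saturated*. Let $y(in)$ be the weight of the edges with both ends in $F$, and $y(out)$ the weight of those with no end in $F$. Edges of these two kinds are *uncut* by $F$. Then

$$g(r-y[\cdot])=g(r)+2y(in)-2y(out).\tag{2}$$

Given a *cap* $\kappa>0$, we say that $y$ is *bounded* if $y(e)\le\kappa$ for all $e$. An edge is *heavy* in $y$ if $y(e)\ge\kappa/2$. Procedure GMM, a capped version of the one in [11], scans the edges and gives each the largest feasible weight not exceeding $\kappa$. It takes linear time. Afterwards every edge is heavy or has a saturated end.

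We use one more subroutine, TEST. Its input is a graph on a vertex set $X$ where $r>0$, a cap $\kappa$, and a number $m\le n^2$. The graph has at most $m$ edges, $|X|\le2m$, and $r(X)\le16\kappa m$. In time $m\,n^{O(1/k)}$, TEST returns one of the following.

- **(A)** A bounded generalized matching $y$ for $r$ such that $y(in)+y(out)\ge r(X)/L$ for *every* set $F$.
- **(B)** A set $J\subseteq X$ with $r(J)\ge r(X)/600$, and at most two generalized matchings for $r$, such that every edge inside $J$ is heavy in one of them.

The parameter $L\ge1$ is determined in Sections 2.4 and 2.5. Put $T=3000$, $h=2T+4$ and $c=1/(32T)$.

### 2.2. One level

Let $r$ be a residual, let $P$ be a set of edges, and let $U$ be the set of their ends. The next procedure produces at most $T+3$ residuals, called *options*. They agree with $r$ outside $U$.

**procedure** OPTIONS$(r,P,\kappa)$

1. Let each $v\in U$ send at most $r(v)$ and receive at most $r(v)/4$. Scan both directions of every edge, sending along each the largest feasible amount not exceeding $\kappa$. Let $y_1(e)$ be half the total sent along $e$. Let $Z$ consist of the vertices of $U$ that sent all of $r(v)$. Let $X$ consist of the ends of the edges inside $U\setminus Z$ that are not heavy in $y_1$. Put $Y=U\setminus(Z\cup X)$.
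2. Set $X'=X$. For $i=1,\dots,T$, while $X'\ne\emptyset$, call TEST on the subgraph of $P$ induced by $X'$, with $m=|P|$. On answer (A), call the matching $y_A$ and leave the loop. On answer (B), call the set $J_i$ and remove it from $X'$. Sets $J_i$ not defined in this way are empty.
3. Put $I_i=J_i\cup Y$ for $1\le i\le T$, and let $p(v)$ be the fraction of these sets that contain $v$. Run GMM with vertex capacities $r(v)-y_1[v]-p(v)r(v)/8$, obtaining $y_2$. Let $I_0$ be the set of its unsaturated vertices in $U$, and put $r'=r-y_1[\cdot]-y_2[\cdot]$.
4. Assign probability $7/8$ to $I_0$ and $1/(8T)$ to every other $I_i$. Let $\pi(v)$ be the total probability of the sets containing $v$. For $0\le i\le T$, option $r_i$ equals $r'/\pi$ on $I_i$ and zero on $U\setminus I_i$.
5. Obtain option $r_Z$ from $r$ by setting it to zero on $Z$, running GMM, and subtracting the resulting vertex totals. If $y_A$ exists, obtain option $r_A$ by running GMM on $r-y_A[\cdot]$ and subtracting likewise.
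6. Output the options and the set $P'$ of edges that are heavy in $y_1$, in $y_2$, in a run of GMM in Step 5, or in a matching from an answer (B).

**end of procedure**

We first check that the steps are well defined. The matching $y_1$ is bounded and $y_1[v]\le5r(v)/8$, so the capacities in Step 3 are non-negative. If $v\in X$, then some neighbor $u\notin Z$ sent it less than $\kappa$. This is possible only if $v$ received its full allowance. Together with the definition of $Z$, this gives

$$y_1[v]\ge r(v)/8\qquad(v\in X\cup Z).\tag{3}$$

Hence $r(X)\le16|y_1|\le16\kappa|P|$, as TEST requires.

Next, $r'(v)\le\pi(v)r(v)$ on $U$. Outside $I_0$, both sides equal $p(v)r(v)/8$. On $I_0\cap Y$ we have $\pi(v)=1$. On $I_0\setminus Y$ the inequality follows from (3). Consequently every option is at most $r$, and the average of $r_0,\dots,r_T$ under the given probabilities is exactly $r'$.

Every edge of $P$ inside a set $I_i$ belongs to $P'$, by the definition of $Y$ and the properties of TEST and GMM. The options of Step 5 end with a run of GMM. Thus $S(\tilde r)$ covers $P\setminus P'$ for every option $\tilde r$.

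Now let $F$ be any set that leaves at most $d$ edges of $P$ uncovered, and let $0<\lambda\le1/L$. We claim that some option $\tilde r$ satisfies

$$\Phi_\lambda(\tilde r)\ge\Phi_{c\lambda}(r)-6d\kappa.\tag{4}$$

By (2), subtracting a bounded matching lowers $g$ by at most $2d\kappa$. There are three cases.

*Case 1: $r(F\cap Z)\ge r(F)/2$.* Everything sent by $Z\setminus F$ either enters $F$ or uses an uncovered edge. Hence $r(Z\setminus F)\le r(F)/4+2d\kappa$. This is the counting argument of [11]. It follows that

$$g(r_Z)\ge g(r)+r(F\cap Z)-r(Z\setminus F)-2d\kappa\ge g(r)+r(F)/4-4d\kappa,$$

which implies (4).

*Case 2: $y_A$ exists and $r(X')\ge r(F)/4$.* Here $y_A(in)\ge r(F)/(4L)-d\kappa$. By (2), $g(r_A)\ge g(r)+r(F)/(2L)-6d\kappa$, which implies (4).

*Case 3: neither case above applies.* We have $|y_1|\le5r(F)/8+d\kappa$, so $r(X)\le10r(F)+16d\kappa$. If $y_A$ does not exist, then $r(X')\le(1-1/600)^Tr(X)\le r(X)/64$. So, whether or not it exists, $r(X')\le(r(F)+d\kappa)/4$. Outside $Z\cup X'$ we have $r'\ge r/(8T)$, and therefore

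$$r'(F)\ge\frac{r(F)-r(F\cap Z)-r(X')}{8T}\ge c\,r(F)-d\kappa.$$

Also $g(r')\ge g(r)-4d\kappa$. Thus $r'$ satisfies (4). Since $\Phi_\lambda$ is affine, so does one of $r_0,\dots,r_T$.

It remains to choose the cap. Given an integer $Q\ge1$, procedure SPLIT$(r,P,Q)$ ensures that $|P'|<Q$. If $|P|<Q$, it returns $P'=P$ and the single option $r$. Otherwise let $\mu$ be the $Q$th largest value of $\min(w(u),w(v))$ over the edges $uv\in P$, and run OPTIONS with $\kappa=4\mu,2\mu,\mu,\dots$. Call a run *successful* if $|P'|<Q$. The first run is successful, because its heavy edges have both ends of weight above $\mu$. Stop after the first run that is unsuccessful or has $\kappa\le\mu/Q$, and return the last successful run. This takes $O(\log n)$ runs.

Suppose that $d\le Q/(2h)$, and let $\kappa$ be the cap of the run returned. The set $F$ covers an edge whose ends both weigh at least $\mu$, so $w(F)\ge\mu$. If $\kappa>\mu/Q$, the run with cap $\kappa/2$ was unsuccessful. One of the at most $h$ matchings in its Step 6 then gave weight at least $\kappa/4$ to at least $Q/h$ edges. At least $Q/(2h)$ of these are covered by $F$, so $w(F)\ge Q\kappa/(8h)$. In both cases $\kappa\le8h\,w(F)/Q$. Substituting in (4), we have proved the following.

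**Lemma 1.** *In time $(|P|+1)n^{O(1/k)}$, SPLIT returns a set $P'\subseteq P$ of fewer than $Q$ edges, and at most $T+3$ options $\tilde r\le r$, each with $S(\tilde r)$ covering $P\setminus P'$. Suppose that the answers of TEST are correct, that $0<\lambda\le1/L$, and that $F$ leaves at most $d\le Q/(2h)$ edges of $P$ uncovered. Then some option satisfies*

$$\Phi_\lambda(\tilde r)\ge\Phi_{c\lambda}(r)-48h\,(d/Q)\,w(F).$$

### 2.3. Handling updates

Let $D=\lceil n^{2/k}\rceil$. For $0\le j\le k$, put

$$Q_j=D^{k-j},\qquad \lambda_j=\frac{c^{k-j}}{L},\qquad \tau_j=\lceil\eta Q_j\rceil,\qquad\text{where }\eta=\frac{\lambda_0}{96hk}.$$

We keep a tree of depth $k$. Each node holds a residual $r$ and a *pool* $P$ of edges. The root holds $w$ and the current edge set $E$. To *expand* a node of depth $j-1$, we run SPLIT$(r,P,Q_j)$ and create one child $(\tilde r,P')$ for each option. Initially the tree is a path with empty pools.

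**procedure** UPDATE

1. Insert the new edge into every pool, or delete the given edge from every pool containing it.
2. Let $j\ge1$ be least such that $\tau_j$ divides the number of updates so far. It exists because $\tau_k=1$.
3. Discard the nodes of depth at least $j$, and expand the tree again to depth $k$.
4. Point to a leaf for which $w(S(r))$ is least.

**end of procedure**

At every node, $P\subseteq E$ and $S(r)$ covers $E\setminus P$. Step 1 preserves these properties, and by Lemma 1 so does expansion. After an update the pools of the leaves are empty, since $Q_k=1$. Hence every leaf gives a vertex cover.

Let $F$ be an optimal cover of the current graph. A node of depth $j-1$ was last expanded at most $\tau_j-1<\eta Q_j$ updates ago. An edge of its pool at that time is covered by $F$ unless it has since been deleted. By Lemma 1, the node has a child with

$$\Phi_{\lambda_j}(\tilde r)\ge\Phi_{\lambda_{j-1}}(r)-\lambda_0f^*/(2k).$$

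At the root, $\Phi_{\lambda_0}(w)=\lambda_0f^*$. So some leaf has $\Phi_{\lambda_k}(r)\ge\lambda_0f^*/2$, and (1) bounds the weight of its cover.

A child stores its residual, in a search tree, only on the set $U$ of the expansion that created it. Other values are found among its ancestors in time $O(k\log n)$. The child also stores $w(S(r))$ and the list of vertices that it adds to its parent's set $S(r)$. Pools are stored in search trees.

The tree has $2^{O(k)}$ nodes, and a pool at depth $j-1$ has at most $2Q_{j-1}$ edges. During the first $t$ updates, depth $j$ is rebuilt at most $\sum_{i\le j}t/\tau_i\le kt/\tau_j$ times. Since $Q_{j-1}/\tau_j\le D/\eta$, we obtain the next lemma.

**Lemma 2.** *UPDATE maintains a vertex cover in amortized time $L\,n^{O(1/k)}$. If the calls of TEST that built the current tree were correct, then $\hat f\le(2-c^k/(2L))f^*$. The weight of the cover $S$ is available in time $O(1)$, membership in time $O(k\log n)$, and a listing in time $O(k+|S|)$.*

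### 2.4. A deterministic test

We use the following consequence of the theorem of Haeupler, Long and Saranurak [13]. There is a constant $c_0>0$ such that, for $\log^{-c_0}N\le\varepsilon\le1$, an unweighted graph with $N$ vertices and $M$ edges can be maintained deterministically under edge deletions in total time $(N+M)N^{O(\varepsilon)}$, supporting two queries with $\alpha=2^{\operatorname{poly}(1/\varepsilon)}$. For two vertices at distance $\Delta$, the first returns an estimate in $[\Delta,\alpha\Delta]$ in time $N^{O(\varepsilon)}$. The second returns a connecting path of length at most $\alpha\Delta$, in time $N^{O(\varepsilon)}$ per edge. We take $\varepsilon=1/k$, and add isolated vertices so that $N\ge n^{1/k}$.

Let $\ell=2\lfloor\log_2n\rfloor+1$, and start with $y=0$. An edge is *live* if $y(e)<\kappa$ and both its ends are unsaturated. We maintain the oracle on the graph with vertices $v_0,v_1$ for each $v\in X$, and edges $u_0v_1,u_1v_0$ for each live edge $uv$.

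Take the vertices $v$ in turn. While the estimated distance from $v_0$ to $v_1$ is at most $\alpha\ell$, obtain a path between them. It projects to an odd closed walk, which contains an odd cycle of length at most $\alpha^2\ell$. Raise $y$ equally on the edges of this cycle until one of them ceases to be live. This happens at most $m$ times in all. Distances only grow, so at the end no odd cycle of live edges has length at most $\ell$.

Every odd cycle has an uncut edge, whatever $F$ is. Hence $y(in)+y(out)\ge|y|/(\alpha^2\ell)$. If $|y|\ge r(X)/4$, we return (A), with $L=4\alpha^2\ell$.

Otherwise the unsaturated vertices have $r$-weight at least $r(X)/2$. Consider the graph that they form with the live edges. Choose a heaviest remaining vertex, let $B_i$ be the ball of radius $i$ about it in the remaining graph, and take the first $i$ with $r(B_{i+1})\le2r(B_i)$. Then $i\le\log_2n$, so no edge lies within a distance layer of $B_i$. Add to $J$ the even layers of $B_i$ or the odd ones, whichever weigh more. Delete $B_{i+1}$ and repeat.

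This gives $r(J)\ge r(X)/8$, and no live edge lies inside $J$. Every edge inside $J$ therefore has $y(e)=\kappa$, and we return (B). The total time is $m\,n^{O(1/k)}$.

**Lemma 3.** *TEST has a deterministic implementation with $L=2^{\operatorname{poly}(k)}\log n$.*

### 2.5. A randomized test

Here $k$ is constant and $\varepsilon=1/k$. We use Sherman's chaining theorem [18], in the following special case.

Consider $N'$ points $x_i$ of norm at most $10$, in dimension $O(\log N')$. Suppose that each vector $\xi$ is assigned a set $M(\xi)$ of disjoint ordered pairs such that:

- $(x_j-x_i)\cdot\xi\ge1/2$ for all $(i,j)\in M(\xi)$;
- $M(-\xi)$ is $M(\xi)$ with every pair reversed;
- the expected size of $M(\xi)$ for a standard normal $\xi$ is at least $N'/8$.

A *chain* for $\xi_1,\dots,\xi_t$ is a sequence $i_0,\dots,i_t$ whose $q$th step belongs to $M(\xi_q)$. The theorem provides a constant $\gamma=\gamma(\varepsilon)\in(0,1]$ and a distribution on sequences of $O(\sqrt{\log N'})$ vectors, which can be sampled in polylogarithmic time. Call a chain *far* if its ends are at squared distance at least $\gamma$. For large $N'$, the expected number of far chains is at least $(N')^{1-\varepsilon}$. Let $\ell=O(\sqrt{\log n})$ bound the length of all such sequences used below.

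*Copies.* Increasing $m$ if necessary, assume that $m\ge n^{1/k}$. Put $\theta=r(X)/(32m)\le\kappa/2$, and give each $v\in X$ exactly $\lfloor r(v)/\theta\rfloor$ copies. Their total number $N$ lies between $30m$ and $32m$. Put

$$K=128N\ln N/\gamma,\qquad \Lambda=32\ell K/N.$$

We collect a multiset $\mathcal W$ of walks, each with at most $\ell$ steps. A step joins copies of the two ends of an edge. Let $y(e)$ be $\theta/(2\Lambda)$ times the number of steps of $\mathcal W$ along $e$. An edge is *usable* if it is not heavy in $y$. A copy is *usable* if it meets fewer than $\Lambda$ steps. While $|\mathcal W|<K$, at most $2\ell K/\Lambda=N/16$ copies are unusable.

To *match* a set of copies, scan the usable edges in a fixed order. For each, pair as many unmatched copies of its two ends as possible, up to $\lfloor\kappa/\theta\rfloor$ pairs, taking copies in a fixed order. Giving each pair weight $\theta$ yields a generalized matching for $r$. Let $J$ consist of the vertices left with an unmatched copy in the set. Every edge inside $J$ is heavy in this matching or in $y$. If at least $N/512$ copies remain unmatched, then $r(J)\ge\theta N/512\ge r(X)/600$, and we return (B).

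*Rounds.* We use matrix multiplicative weights [1]. An $N\times N$ matrix $A$ is initially zero, and each round adds to it a matrix $B$ with $0\preceq B\preceq I$. Let $\Gamma=Ne^{-A}/\operatorname{tr}e^{-A}$ at the start of the round. By the Golden–Thompson inequality and $e^{-B}\preceq I-B/2$, the round multiplies $\operatorname{tr}e^{-A}$ by at most $1-\operatorname{tr}(\Gamma B)/(2N)$. This bounds the least eigenvalue of $A$, and gives

$$s^{\mathsf T}As\ge\tfrac12\sum_{\text{rounds}}\operatorname{tr}(\Gamma B)-N\ln N\qquad\text{for all }s\in\{\pm1\}^N.\tag{5}$$

Each round starts by computing vectors $x_i$ of dimension $O(\log n)$, with $\sum_i\|x_i\|^2=N$, such that

$$\tfrac12z^{\mathsf T}\Gamma z-\tfrac1N\le\Big\|\sum_iz_ix_i\Big\|^2\le2z^{\mathsf T}\Gamma z+\tfrac1N\tag{6}$$

whenever $z$ is a coordinate vector $e_i$ or has the form $e_i\pm e_j$. As in [1], we take the scaled rows of $e^{-A/2}$ times a Gaussian matrix, using $O(\|A\|+\log n)$ terms of the exponential series. By the Johnson–Lindenstrauss lemma, (6) holds with high probability.

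Call copy $i$ *long* if $\|x_i\|^2\ge1/5$. By (6), every other copy has $\Gamma_{ii}\le1/2$. If fewer than $N/8$ copies are long, let $B$ be their diagonal indicator matrix. In such a *diagonal round*, $\operatorname{tr}(\Gamma B)\ge N/2$ and $s^{\mathsf T}Bs\le N/8$.

Otherwise let $C$ be the set of usable long copies with $\|x_i\|\le10$. Then $|C|\ge N/8-N/16-N/100\ge N/32$. For a vector $\xi$, match separately the sets

$$C^+=\{i\in C:x_i\cdot\xi\ge1/4\},\qquad C^-=\{i\in C:x_i\cdot\xi\le-1/4\}.$$

Define $M(\xi)$ on the $2|C|$ signed copies $\pm i$, placed at the points $\pm x_i$. A pair $\{i,j\}$ in $C^+$ contributes $(-i,+j)$ and $(-j,+i)$. A pair in $C^-$ contributes $(+j,-i)$ and $(+i,-j)$. The first two hypotheses of the chaining theorem hold, and $|M(\xi)|$ is the number of matched copies.

For a standard normal $\xi$, each copy in $C$ lies in $C^+\cup C^-$ with probability at least $1/2$. So one of two things happens.

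- The expected number of unmatched copies in $C^+\cup C^-$ is at least $|C|/4$. Then, with probability at least $1/8$, one of the two sets has at least $|C|/16\ge N/512$ unmatched copies, and we return (B).
- The third hypothesis holds. There are at most $2|C|$ chains, so with probability $\Omega(N^{-\varepsilon})$ a sampled sequence has at least $(2|C|)^{1-\varepsilon}/2$ far chains.

We try both experiments $O(N^\varepsilon\log n)$ times. With high probability we either return (B) or find a sequence with that many far chains.

In the latter event, add the far chains of this sequence to $\mathcal W$, ignoring signs. For a far chain from $\sigma i$ to $\sigma'j$, let $z=\sigma e_i-\sigma'e_j$, and set $B=\frac18\sum zz^{\mathsf T}$. Each copy occurs at most four times as an end of a chain, so $B\preceq I$. By (6), each chain contributes at least $\gamma/32$ to $\operatorname{tr}(\Gamma B)$. Once $|\mathcal W|\ge K$, we return (A) with the matching $y$.

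*Correctness of (A).* Distinct chains of one round are disjoint at each position. So a round adds at most $2\ell$ steps at a copy, and at most $4\ell\kappa/\theta$ steps along an edge. It uses only usable copies and edges, and $\Lambda\ge4\ell$. Hence no copy ever meets more than $2\Lambda$ steps, and $y(e)\le\kappa$ always. Thus $y$ is a bounded generalized matching for $r$.

Given $F$, let $s_i=1$ for copies of vertices in $F$, and $s_i=-1$ otherwise. A step of a chain reverses the sign $\sigma$. If its edge is cut by $F$, it also reverses $s_i$, and so preserves $\sigma s_i$. Hence $z\cdot s=0$ for a chain with no uncut edge, and $(z\cdot s)^2\le4$ for any other chain. Let $b$ be the number of walks with an uncut edge, and $t_0$ the number of diagonal rounds. Then (5) gives

$$\frac b2\ge\frac{Nt_0}{8}+\frac{\gamma|\mathcal W|}{64}-N\ln N.\tag{7}$$

When $|\mathcal W|\ge K$, this implies $b\ge\gamma K/64$. For all $F$ simultaneously, then,

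$$y(in)+y(out)\ge\frac{\theta b}{2\Lambda}\ge\frac{\gamma\theta N}{4096\,\ell}\ge\frac{\gamma\,r(X)}{5000\,\ell}.$$

*Time.* Since $b\le|\mathcal W|\le K+2N$, inequality (7) gives $t_0=O(\log N)$. Each other round adds $\Omega(N^{1-\varepsilon})$ walks. So the number of rounds, which also bounds $\|A\|$, is $O(N^\varepsilon\log N)$. The matrix $A$ has $O(K)$ non-zero entries. The total time is $N^{1+2\varepsilon}\operatorname{polylog}n$.

If all trials of a round fail, or the time bound is exceeded, we return (A) with $y=0$. Thus an error can affect only the inequality in (A). The probability of error can be made smaller than any fixed power of $1/n$.

**Lemma 4.** *For constant $k$, TEST has a randomized implementation with $L=O_k(\sqrt{\log n})$ that errs with probability at most $n^{-12}$ on every input.*

### 2.6. Approximation bounds

In both theorems, the cover is accessed by the queries of Lemma 2.

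**Theorem 1.** *For every fixed $\varepsilon>0$ there is a randomized fully dynamic algorithm, with amortized update time $O(n^\varepsilon)$, that always maintains a vertex cover of a graph with arbitrary non-negative vertex weights. After any given update,*

$$\hat f\le\Big(2-\frac{c_\varepsilon}{\sqrt{\log n}}\Big)f^*$$

*with probability at least $1-n^{-10}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. This holds even if the updates are chosen with knowledge of all earlier random choices.*

**Proof.** Apply Lemmas 2 and 4, with $k$ a large multiple of $1/\varepsilon$. The times of rebuilding are fixed in advance, and the current tree was built by $O_k(\log n)$ calls of TEST. Each call uses fresh randomness. A correct answer is valid for all sets $F$, and so remains valid however later updates are chosen. A union bound completes the proof. □

**Theorem 2.** *For arbitrary non-negative vertex weights, a vertex cover can be maintained deterministically with ratio $2-\Omega_\varepsilon(1/\log n)$ in amortized update time $O(n^\varepsilon)$, for every fixed $\varepsilon>0$. It can also be maintained deterministically with ratio $2-1/(\log n)^{1+o(1)}$ in amortized update time $n^{o(1)}$.*

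**Proof.** Lemmas 2 and 3 give the ratio $2-2^{-\operatorname{poly}(k)}/\log n$ in time $n^{O(1/k)}$. Take $k$ constant, or $k=\lceil\log\log\log n\rceil$. □

When the weights lie in $[1,W]$, the lazy method of [12] turns either algorithm into one that keeps a single explicit cover. Write its ratio as $2-\delta$. Copy the current cover, of weight $\hat f$, and let $f^*$ be the optimum at that moment. For the next $\lfloor\delta\hat f/(16W)\rfloor$ updates, add to the copy one end of each inserted edge. At the following update, copy again.

Between copies, the weight rises and the optimum falls by at most $\delta f^*/8$ each. So the ratio stays at most $2-\delta/2$. A new copy has $O(\hat f+W)$ vertices, which adds $O(W/\delta)$ to the amortized time. In particular, both theorems hold with an explicit cover for unweighted graphs.

## 3. Discussion

The factor two is not a barrier for dynamic vertex cover in general weighted graphs. With amortized update time $O(n^\varepsilon)$, the gain over two has the same order as in Karakostas's static algorithm. The reduction in Sections 2.2 and 2.3 uses only generalized matchings and counting, and any improvement of $L$ in TEST carries over to the dynamic ratio.

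Our update times are larger than those known for the ratio $2+\varepsilon$, and the constants in the gain are small. The gain loses a constant factor at each level, which prevents us from reaching polylogarithmic update time. We leave this open, together with worst-case update bounds and the maintenance of a single explicit cover under unbounded weights.
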